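# WHEN MINI-BATCH AND FULL-BATCH CONTRASTIVE LOSSES AGREE: SHARP THRESHOLDS BEYOND THE SIMPLEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether the contrastive loss, averaged over all mini-batches of size $B$, has the same minimizers as the full-batch loss. For $N$ pairs in dimension $d$, this is known when $N\le d+1$. At temperature one, we extend the equivalence to $N\le(1+c)d$ for every batch size and determine all minimizers. At low temperature and large $d$, we find where the equivalence ends. It holds below an explicit ratio $N/d=\alpha\in(1,2)$, and the two losses have no common minimizer at ratios between $\alpha$ and $2$. In a batch-dependent interval of temperatures, it fails already at $N=d+2$.

## 1 INTRODUCTION

Contrastive training compares each positive pair only with the other pairs in its mini-batch. The averaged objective therefore differs from the full-batch objective. Sreenivasan et al. (2023), building on Lu & Steinerberger (2020), proved that both are nevertheless minimized by the simplex Equiangular Tight Frame (ETF) if $N\le d+1$. They left $N>d+1$ open. Cho et al. (2024) added the case $N=2d$ for embeddings assumed to be symmetric and antipodal. Koromilas et al. (2024) extended the simplex result to other losses.

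The closest work beyond the simplex is that of Alcala et al. (2026) on full-batch cross-entropy with $d+2\le N\le2d$. They classify the zero-temperature optima and compare the loss *within that class* at extreme temperatures. They leave the unrestricted problem at positive temperature open. For the logarithmic energy, Dragnev & Musin (2019) solved the case $N=d+2$.

Our question is: *how far beyond $N=d+1$ does mini-batching preserve the optimal embeddings?* We make two contributions. We first identify the exact minimizers for a number of additional pairs proportional to $d$, without assumptions on the embeddings. We then prove matching failure results at low temperature.

**Summary of Main Theoretical Results.** The following configurations replace the simplex ETF. Alcala et al. (2026) call the two special cases high- and low-entropy codes.

**Definition 1 (Simplex union).** Let $k=N-d$. A *simplex union* has $u_i=v_i$ for all $i$, and its vectors split into $k$ simplex ETFs in mutually orthogonal subspaces. It is *balanced* if their sizes differ by at most one. It is *paired* if $k-1$ of them have size two.

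**Main findings.** For large $d$ and inverse temperature $\beta$, there are three regimes, separated by $\beta_\infty\approx2.56$ and a threshold $\beta_B\le\beta_2\approx2.77$.

1. For $\beta<\beta_\infty$, both losses select the balanced unions up to $N=(1+c)d$.
2. For $\beta_\infty<\beta<\beta_B$, the equivalence fails from $N=d+2$ up to $(2-o(1))d$.
3. For $\beta>\beta_B$, both losses select the paired unions up to a sharp ratio $N/d$, after which they disagree.

## 2 PROBLEM SETTING

Let $U,V\in\mathbb R^{d\times N}$ have unit columns $u_i,v_i$. For $2\le B\le N$, define

$$L_B(U,V)=-\frac1{B\binom NB}\sum_{|S|=B}\sum_{i\in S}\left[\log\frac{e^{\beta u_i^\top v_i}}{\sum_{j\in S}e^{\beta u_i^\top v_j}}+\log\frac{e^{\beta v_i^\top u_i}}{\sum_{j\in S}e^{\beta v_i^\top u_j}}\right].$$

Let $\mathcal M_B$ be the set of global minimizers. The full-batch problem is $B=N$, and Sreenivasan et al. (2023) take $\beta=1$.

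Our thresholds come from a scalar potential. With $q=1/(e^\beta+B-1)$, put

$$g_B(a)=\frac{2\left[\beta qa+\log(1-q+qe^{-\beta a})\right]}{\beta^2q(1-q)},\qquad g_\infty(a)=\frac{2(e^{-\beta a}-1+\beta a)}{\beta^2}.$$

Write $\lambda_B=2g_B(1)$ and $\gamma_B=g_B'(1)$. When $\lambda_B<1$, set

$$\alpha_B=\frac{2(1-\gamma_B)}{2-\gamma_B-\sqrt{\lambda_B}}.$$

## 3 THEORETICAL RESULTS

We start by comparing $g_B$ with $\omega(a)=a^2/(1+|a|)$.

**Lemma 1 (Critical temperature).** *For $B\in\{2,3,\dots,\infty\}$, $\lambda_B$ decreases strictly in $\beta$ and equals $1$ at a unique $\beta_B$. Both $\beta_B$ and $\gamma_B$ decrease strictly in $B$. For some $c>0$:*

- *(a) if $\beta<\beta_B$, then $g_B(a)\ge\omega(a)+c|a|^3$ on $[-1,1]$;*
- *(b) if $\beta>\beta_B$, then $g_B(a)\ge\lambda_B\omega(a)+ca^2(1-a)$ on $[-2,1]$, and $\gamma_B<\frac34\lambda_B$. In particular, $1<\alpha_B<2$.*

Our first main result extends the equivalence.

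**Theorem 1 (Equal sets of minimizers).**

- *(i) Let $\beta<\beta_\infty$, for example $\beta=1$. There is $c=c(\beta)>0$ such that, for $d+2\le N\le(1+c)d$ and every $2\le B\le N$, $\mathcal M_B$ is exactly the set of balanced unions.*
- *(ii) Fix $B$, $\beta>\beta_B$ and $\varepsilon>0$, and let $\alpha=\min(\alpha_B,\alpha_\infty)$. For all large $d$ and $d+2\le N\le(\alpha-\varepsilon)d$, both $\mathcal M_B$ and $\mathcal M_N$ are exactly the set of paired unions.*

The second shows that both thresholds in (ii) are sharp.

**Theorem 2 (Disjoint sets of minimizers).** *Fix $B$, $\beta$ and $\varepsilon>0$. For all large $d$, we have $\mathcal M_B\cap\mathcal M_N=\varnothing$ in each of these cases:*

- *(i) $\beta>\beta_B$ and $(\alpha+\varepsilon)d\le N\le(2-\varepsilon)d$;*
- *(ii) $\beta_\infty<\beta<\beta_B$ and $d+2\le N\le(2-\varepsilon)d$.*

For example, $\alpha\approx1.33$ at temperature $0.1$, and $\alpha\approx1.10$ at temperature $0.01$. The proofs are in Appendix B.

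**Remark 1.** The description in Theorem 1(i) cannot hold for all $N\le2d$. Take $\beta=1$, $B=2$ and $\frac32d+1\le N\le2d-1$. A balanced union then contains two antipodal pairs and a triangle. Shift the two pairs by $x$ and $-x$ in the plane of the triangle, and normalize. The centroid stays zero, so the loss is an increasing affine function of $\sum_{i\ne j}g_2(-u_i^\top u_j)$. This sum changes by $(12-8\gamma_2)|x|^2+o(|x|^2)$, which is negative because $\gamma_2=2\tanh1>3/2$.

## 4 CONCLUSION

Beyond $N=d+1$, the equivalence of mini-batch and full-batch optimization depends on both the temperature and the ratio $N/d$. For $\beta>\beta_\infty$ and large $d$, we have decided it at every ratio below $2$, apart from the critical values. For $\beta<\beta_\infty$, we have proved it on a range of linear length, but have not found the largest such range. Our constant $c$ and the required size of $d$ are not explicit.

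## REFERENCES

J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, and Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

B. Bukh and C. Cox. Nearly orthogonal vectors and small antipodal spherical codes. *Israel Journal of Mathematics*, 2020.

J. Cho, K. Sreenivasan, K. Lee, K. Mun, S. Yi, J.-G. Lee, A. Lee, J. Sohn, D. Papailiopoulos, and K. Lee. Mini-batch optimization of contrastive loss. *Transactions on Machine Learning Research*, 2024.

P. D. Dragnev and O. R. Musin. Log-optimal (d+2)-configurations in d-dimensions. arXiv:1909.09909, 2019.

A. Glazyrin and J. Park. Repeated minimizers of p-frame energies. arXiv:1901.06096, 2019.

P. Koromilas, G. Bouritsas, T. Giannakopoulos, M. A. Nicolaou, and Y. Panagakis. Bridging mini-batch and asymptotic analysis in contrastive learning: From InfoNCE to kernel-based losses. *ICML*, 2024.

J. Lu and S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.

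K. Sreenivasan, K. Lee, J.-G. Lee, A. Lee, J. Cho, J. Sohn, D. Papailiopoulos, and K. Lee. Mini-batch optimization of contrastive loss. Workshop version, 2023.

## A ADDITIONAL DEFINITIONS

We argue along a sequence of instances with $d\to\infty$ and $2\le k\le d$. Passing to a subsequence, we assume $B\to B_*\in\{2,\dots,\infty\}$ and $2k/N\to\theta$. It suffices to prove each claim eventually along every such sequence, taking $\theta=0$ for Theorem 1(i). Constants in $c,C,O(\cdot),\lesssim$ are independent of the position in the sequence. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\eta=N^{-1/4}$.

Set

$$G=U^\top V,\quad W=\tfrac12(U+V),\quad Z=\tfrac12(U-V),\quad H=\tfrac12(G+G^\top)=W^\top W-Z^\top Z.$$

Thus $H$ has at least $k$ nonpositive eigenvalues. Put $\delta_i=1-G_{ii}$, so that $\sum_i\delta_i=2\|Z\|_F^2$. The quantity underlying the simplex theorem is

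$$Y=N\sum_i\delta_i+\mathbf1^\top G\mathbf1\ \ge\ N\|Z\|_F^2+|W\mathbf1|^2\ \ge\ \tfrac12\left(|U\mathbf1|^2+|V\mathbf1|^2\right).\tag{1}$$

Both inequalities follow from $|Z\mathbf1|^2\le N\|Z\|_F^2$.

Let $\pi$ partition $[N]$ into blocks $J$ of size at least two, and let $n_i$ be the size of the block containing $i$. We write $G^\pi$ for the Gram matrix of orthogonal simplex ETFs on these blocks, in any sufficient dimension. Put $e_J=\mathbf1_J/\sqrt{|J|}$ and $P^\pi=\sum_Je_Je_J^\top$. With $t(a)=a/(1+|a|)$, we have $t(-G^\pi_{ij})=P^\pi_{ij}$ for $i\ne j$.

## B MAIN THEORETICAL RESULTS

### B.1 Scalar and spectral inequalities

*Proof of Lemma 1.* We have $g_B(0)=g_B'(0)=0$ and $g_B''(a)=2w(\beta a)$, where

$$w(y)=e^{-y}/(1-q+qe^{-y})^2.$$

This function is log-concave. For $y>0$, it decreases strictly in $y$ and increases strictly in $q$. The monotonicity claims follow by integration, and $\lambda_B$ runs from $2$ to $0$. Since $(1-q)/q\ge e^\beta$, we also have $w\ge1$ on $[-2\beta,0]$. Hence $g_B(a)\ge a^2$ on $[-2,0]$, which settles negative $a$.

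For $a\ge0$, let $\lambda'=\min(1,\lambda_B)$ and $h=g_B-\lambda'\omega$. The sign of $h''$ is that of

$$\log w(\beta a)+3\log(1+a)-\log\lambda'.$$

This expression is strictly concave and nonnegative at $0$. So $h$ is first convex and then strictly concave.

If $\lambda_B>1$, then $h(1)>0$. This forces $h'''(0+)>0$ and $h>0$ on $(0,1]$. If $\lambda_B<1$, then $h''(0)>0$ and $h(1)=0$. This forces $h>0$ on $(0,1)$ and $h'(1)<0$. ∎

The next argument tests a low-rank matrix against a tight frame in its kernel. That device is due to Bukh & Cox (2020) and Glazyrin & Park (2019).

Let $H$ be any symmetric matrix with diagonal $1-\delta_i\le1$, and let $0\preceq P\preceq I$ have diagonal $p_i$. For $i\neq j$, abbreviate

$$a=-H_{ij},\quad x=P_{ij},\quad\bar p=\tfrac12(p_i+p_j)\ge|x|,\quad\rho=\rho_{ij}=x-t(a).$$

Then

$$\sum_{j\ne i}ax=(1-\delta_i)p_i-(HP)_{ii},\qquad\sum_{j\ne i}x^2=(P^2)_{ii}-p_i^2.\tag{2}$$

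Moreover,

$$\omega(a)-(2-\bar p)ax+x^2=(1+|a|)\rho^2+\bar pax-|a|x^2\ge\tfrac12\rho^2+|ax|(\bar p-|x|).\tag{3}$$

For $ax<0$, the inequality uses $(1+|a|)\rho^2\ge4|ax|$.

**Lemma 2.** *Suppose the $k'$ smallest eigenvalues of $H$ are nonpositive and the next is at most $\sigma\ge0$. Then, for some $0\preceq P\preceq I$,*

$$\sum_{i\ne j}\omega(H_{ij})\ge k'+(1-\sigma)_+^2-\sum_i\delta_i+\tfrac12\sum_{i\ne j}\rho_{ij}^2.$$

*Proof.* Give $P$ eigenvalue $1$ on the first $k'$ eigenvectors, $y=(1-\sigma)_+$ on the next, and $0$ elsewhere. Sum (3) and use (2). The terms other than $\frac12\sum\rho_{ij}^2$ total at least

$$2\operatorname{tr}P-\operatorname{tr}P^2-\sum_i\delta_i-\sum_i(2-p_i)(HP)_{ii}\ge k'+2y-y^2-2\sigma y-\sum_i\delta_i.\qquad∎$$

### B.2 From the mini-batch loss to a pair energy

Let $n=N-1$ and $m=B-1$. For a uniform $m$-subset $S$ of $[n]$, define

$$\Phi(\xi)=n\,\mathbb E\log\Big(e^{\beta N/n}+\sum_{j\in S}e^{\beta\xi_j}\Big).$$

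Put $\xi_i=(G_{ij}+\delta_i+1/n)_{j\ne i}$, and write $\xi_i=b_i+\mu_i\mathbf1$ with $b_i\perp\mathbf1$. Then $n\mu_i=(G\mathbf1)_i+N\delta_i$ and $n\sum_i\mu_i=Y$. Let $\mathcal L(G)$ be the average of $\sum_i\Phi(\xi_i)$ and the same sum for $G^\top$. The loss $L_B$ is an increasing affine function of $\mathcal L$.

On bounded cubes, uniformly in $B$,

$$\text{a fixed-order partial derivative of }\Phi\text{ in }r\ge1\text{ distinct coordinates is }O(N^{1-r}).\tag{4}$$

Indeed, those coordinates all lie in $S$ with probability at most $(m/n)^r$, and the derivative of the logarithm is then $O(m^{-r})$.

The Hessian of the logarithm is $\beta^2$ times a variance with weights $\asymp1/m$. In direction $y$, it is therefore

$$\gtrsim m^{-2}\Big(\sum_{j\in S}y_j^2+\sum_{j<l\in S}(y_j-y_l)^2\Big).$$

Averaging over $S$ and setting $c_0=\partial_1\Phi(0)\asymp1$ gives

$$c|b_i|^2\le\Phi(\xi_i)-\Phi(0)-c_0n\mu_i\le C|\xi_i|^2.\tag{5}$$

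**Lemma 3.** *Every minimizer is* admissible*, meaning that, for both $G$ and $G^\top$,*

$$Y+\|G\|_F^2\lesssim N,\qquad\|U\|^2+\|V\|^2+\max_i\left(N\delta_i+|b_i|^2\right)\lesssim\sqrt N.$$

*Proof.* Comparison with a simplex union in (5) gives $Y+\sum|b_i|^2\lesssim N$. By (1), $|U\mathbf1|+|V\mathbf1|\lesssim\sqrt N$ and $\sum\delta_i\lesssim1$. Hence $\sum|\xi_i|^2+\|G\|_F^2\lesssim N$. The operator bounds follow from $U^\top U=G+2U^\top Z$ and its analogue for $V$.

By averaging over the sphere, choose a unit vector $y$ with $|U^\top y|^2+|V^\top y|^2\le4$. Replace $u_i$ and $v_i$ by $y$. In row $j\ne i$, only one coordinate changes. Let $c_j$ be the derivative of $\Phi$ in that coordinate when $G_{ji}$ is set to zero. By convexity and (4), this row's value increases by at most

$$c_ju_j^\top(y-v_i)+C(u_j^\top y)^2.$$

Also $|c_j-c_0|\lesssim\delta_j+1/N+|\xi_j|/\sqrt N$, so $|\sum_{j\ne i}c_ju_j|\lesssim\sqrt N$. The total increase over $j\ne i$ is thus at most $C\sqrt N$.

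The new row $i$ has value at most $\Phi(0)+C\sqrt N$. By (5), the old row has value at least $\Phi(0)+c(N\delta_i+|b_i|^2)-C\sqrt N$. The same holds for $G^\top$, so minimality gives the last bound. ∎

**Lemma 4 (Reduction).** *After rescaling $\mathcal L$ by a factor $\asymp1$, there is a function $g$ with $g(0)=g'(0)=0$ and $g''(0)=2$, converging to $g_{B_*}$ with all derivatives on bounded intervals, such that the following holds. Write $E(H)=\sum_{i\ne j}g(-H_{ij})$.*

*(a) For admissible $(U,V)$ and any $\pi$, let $D$ be the off-diagonal part of $H-G^\pi$, with rows $D_i$. Then*

$$\mathcal L(G)-\mathcal L(G^\pi)=E(H)-E(G^\pi)+c_0Y+O\big(\eta(Y+\mathrm{Err})\big),$$

$$\mathrm{Err}=\sum_i\min\left(1,\tfrac1{n_i}+|D_i|^2\right)|D_i|^2+\sum_{J\in\pi}\frac{|W\mathbf1_J|^2}{|J|^2}.$$

*(b) We have $\mathcal L(G^\pi)=\mathrm{const}+E(G^\pi)+\sum_i\chi(1/n_i)$, where $|\chi(1/r)|\lesssim\eta/r^2$. On a fixed interval $[0,c]$, the function $\chi$ has a smooth extension with $|\chi''|\lesssim1/N$.*

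*Proof.* **Step 1: the potential.** Let

$$\psi(x)=\Phi(x,0,\dots,0)-\Phi(0)=m\log\left(1+q_N(e^{\beta x}-1)\right),$$

where $q_N=q(1+O(1/N))$. The symmetric function $\Phi_1(b)=\Phi(b)-\Phi(0)-\sum_j\psi(b_j)$ vanishes on the coordinate axes. On $\mathbf1^\perp$, its cubic Taylor polynomial is $c_2\sum b_j^2+c_3\sum b_j^3$, with $c_2,c_3=O(1/N)$ by (4). Let $\mathrm{Rem}(b)$ be the Taylor remainder. Put $\tilde\psi(x)=\psi(x)+c_2x^2+c_3x^3$ and

$$g(a)=\tilde\psi(1/n-a)-\tilde\psi(1/n)+\tilde\psi'(1/n)a.$$

Rescale all these functions so that $g''(0)=2$. Then $g=g_B+O(1/N)$ with all derivatives.

For $b\perp\mathbf1$ in a bounded cube with $|b|^2\lesssim\sqrt N$, we claim that on $\mathbf1^\perp$

$$\|\nabla^2\mathrm{Rem}(b)\|\lesssim\eta\min(1,|b|^2).\tag{6}$$

Pure derivatives of $\Phi_1$ are $O(\|b\|_1/N)=O(\eta)$. Mixed second derivatives differ from their values at $0$ by $O((|b_j|+|b_l|+\eta)/N)$. This gives the bound $O(\eta)$.

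Next evaluate the fourth derivative on a unit vector $y$. By (4) and $\|y\|_1\le\sqrt N$, the terms with two, three and four distinct indices total $O(N^{-1/2})$, $O(1/N)$ and $O(1/N)$, respectively. The fourth derivative thus has norm $O(\eta)$, which gives the bound $O(\eta|b|^2)$.

**Step 2: row means.** Put $\nu_i=\mu_i-\delta_i=((G\mathbf1)_i+\delta_i)/n$, so that $G_{ij}=b_{ij}-1/n+\nu_i$. The functions

$$h_1(b)=\mathbf1^\top\nabla\Phi(b),\qquad h_2(b)=\sum_jg'(1/n-b_j)$$

are symmetric and have bounded Hessians. On $\mathbf1^\perp$, they therefore satisfy $|h_l(b)-h_l(b')|\lesssim(|b|+|b'|)|b-b'|$. Also $h_1(0)=nc_0$ and $h_2(0)=O(1)$.

Let $h=h_1+h_2-h_1(0)-h_2(0)$. Expanding in $\mu_i$ and $\nu_i$ gives

$$\sum_i\Phi(\xi_i)=\mathrm{const}+E(G)+c_0Y+\sum_i\mathrm{Rem}(b_i)+\sum_i\nu_ih(b_i)+O(\eta Y).\tag{7}$$

The discarded terms are bounded by

$$C\Big|\sum_i\nu_i\Big|+C\sum_i\left(\delta_i|b_i|^2+N\delta_i^2+N\nu_i^2\right)\lesssim Y/\sqrt N,$$

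by admissibility and $|G\mathbf1|^2\le\|U\|^2|V\mathbf1|^2$.

We have $\|G-H\|_F\le2\|W\|\|Z\|_F\lesssim\eta\sqrt Y$. Since $G-H$ is antisymmetric, $E(G)=E(H)+O(\eta^2Y)$. It therefore suffices to prove (a) for the sum (7), with $D$ defined from $G$.

**Step 3: comparison with $\pi$.** The vector $b_i-b_i^\pi$ is the projection of $D_i$ onto $\mathbf1^\perp$, and $|b_i^\pi|^2\le2/n_i$. By (6), linearizing $\mathrm{Rem}$ at the points $b_i^\pi$ costs $O(\eta\,\mathrm{Err})$.

By symmetry, $\nabla\mathrm{Rem}(b_i^\pi)=t_Jb_i^\pi$ for $i\in J$, with $|t_J|\lesssim\eta/|J|$. The linear term on $J$ equals

$$-\frac{t_J}{|J|-1}\Big(|W\mathbf1_J|^2-|Z\mathbf1_J|^2+\sum_{i\in J}\delta_i\Big)+t_J\sum_{i\in J}\nu_i.$$

The first part sums to $O(\eta(Y+\mathrm{Err}))$.

It remains to bound $\sum\nu_iy_i$, where $y_i=h(b_i)+t_J$. Write $y_i=y_J+\tilde y_i$ with $|y_J|\lesssim1/|J|$ and $|\tilde y_i|\lesssim(n_i^{-1/2}+|D_i|)|D_i|$. Since $|D_i|^2\lesssim\sqrt N$, Cauchy–Schwarz gives

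$$\frac{|Uy|^2}{N^2}\lesssim\frac1N\Big(\sum_J\frac{|U\mathbf1_J|^2}{|J|^2}+\sum_i\tilde y_i^2\Big)\lesssim\eta^2(Y+\mathrm{Err}).$$

Now $n\sum\nu_iy_i=\langle Uy,V\mathbf1\rangle+\sum\delta_iy_i$, and (a) follows from (1).

**Step 4: proof of (b).** The formula and the first bound follow from (7) and (6). For a block $J$ of size $r$, put $u=1/(r-1)$, $\vartheta=1-e^{-\beta u}$ and $F(x)=\log(1-q\vartheta x)$. Before rescaling and up to a constant, a row in this block has value

$$n\,\mathbb EF(|S\cap J|)=n\sum_{j=1}^m\Delta^jF(0)\binom{1/u}{j}\frac{(m)_j}{(n)_j}.$$

This is Newton's forward-difference formula, and $(m)_j$ is a falling factorial.

Each summand is analytic on a small complex disc $|u|\le u_0$. There $|\Delta^jF(0)|\le(j-1)!(2q|\vartheta|)^j$, so summand $j$ is at most $(C(1+ju_0)/n)^j$ in modulus. For small fixed $u_0$, the terms $j\ge2$ contribute $O(1/N)$ after multiplication by $n$.

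The term $j=1$ contributes $m\log(1-q\vartheta)/u$. After rescaling, this is $g(u)/u+\mathrm{const}+O(1/N)$ on the disc, and $g(u)/u$ is the row's contribution to $E$. Cauchy's estimates and the substitution $u=p/(1-p)$ give $|\chi''|\lesssim1/N$. ∎

From now on, put $\lambda=2g(1)$ and $\gamma=g'(1)$. By smooth convergence, the inequalities of Lemma 1 eventually hold for $g$ and $\lambda$.

### B.3 Proof of Theorem 1(i)

In this subsection, $\varepsilon=k/N\to0$. Put $s=\lfloor1/\varepsilon\rfloor$, $p_-=1/(s+1)$ and $p_+=1/s$. Let $P$ project onto $k$ eigenvectors of $H$ with nonpositive eigenvalues, and denote its columns by $P_i$. Define

$$\Delta_i=\sum_jP_{ij}^2|P_i-P_j|^2,\qquad d_i=\operatorname{dist}(p_i,[p_-,p_+]),\qquad X=\sum_i(\Delta_i+d_i^2).$$

Note that $|P_i-P_j|^2=2(\bar p-x)$.

**Lemma 5 (Rounding).** *There is a partition $\pi$ with block sizes $\asymp1/\varepsilon$ such that $\Theta=P-P^\pi$ satisfies*

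$$\sum_{J\in\pi}\Big|\sum_{i\in J}p_i-1\Big|\le\|\Theta\|_F^2\lesssim X/\varepsilon.$$

*Proof.* Call $i$ good if $|p_i-\varepsilon|\le\varepsilon/100$ and $\Delta_i\le\varepsilon^2/10^4$. The other indices satisfy $\sum(p_i+\varepsilon)\lesssim X/\varepsilon$.

For good $i,j$, the identity $P^2=P$ gives

$$|P_{ij}||P_i-P_j|\le\sum_l|P_{il}P_{jl}|\left(|P_i-P_l|+|P_l-P_j|\right)\le0.03\,\varepsilon^{3/2}.$$

Thus $|P_i-P_j|^2\le\varepsilon$ implies $P_{ij}\ge\varepsilon/3$, and then $|P_i-P_j|\le0.09\sqrt\varepsilon$. This condition is therefore an equivalence relation on the good indices.

Replace $P$ by its average entry on each $J\times J$, where $J$ is a class, and by zero elsewhere. The result is $\tilde P=\sum_Jy_Je_Je_J^\top$, with $y_J\le1$ and $y_J\asymp\varepsilon|J|$. The squared error is $\lesssim X/\varepsilon$:

- Within $J$, it is $\lesssim\varepsilon\sum_{i,j\in J}|P_i-P_j|^2\lesssim\sum_{i\in J}\Delta_i/\varepsilon$.
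- Between classes, it is at most $\sum\Delta_i/\varepsilon$.
- Each remaining row or column contributes $p_i$.

Since $|(P-\tilde P)e_J|\ge\min(y_J,1-y_J)$, rounding every $y_J$ to $0$ or $1$ preserves this bound. The retained classes have size $\asymp1/\varepsilon$. Each uncovered good row has squared error at least $\varepsilon/2$, so $O(X/\varepsilon^2)$ indices are uncovered. Group them into blocks of size $s$ and attach the remainder to one block. This costs $O(\varepsilon)$ per index in squared norm.

For the first inequality, put $Q=I-P^\pi$. Then $Q\Theta Q=Q\Theta^2Q$ and $P^\pi\Theta P^\pi=-P^\pi\Theta^2P^\pi$. The coordinate projection onto $J$ commutes with $P^\pi$, so $|\sum_{i\in J}\Theta_{ii}|\le\sum_{i\in J}(\Theta^2)_{ii}$. ∎

Now let $(U,V)$ be a minimizer.

**Step 1: a pairwise inequality.** Write $g(a)=a^2-\kappa a^3+O(a^4)$. Here $\kappa=\beta(1-2q)/3+o(1)$, and $c\le\kappa\le1-c$ by Lemma 1(a). For small $p$ and $u=p/(1-p)$, define

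$$\begin{aligned}\varphi(p)&=g(u)/u=p+(1-\kappa)p^2+O(p^3),\\ \Lambda(p)&=g'(u)/p=2+(2-3\kappa)p+O(p^2),\\ M(p)&=(ug'(u)-g(u))/p^2=1+(2-2\kappa)p+O(p^2).\end{aligned}$$

These functions are smooth, and $\Lambda p-Mp(1-p)=\varphi$.

Call $i$ small if $p_i\le\sqrt\varepsilon$, and large otherwise. Set $(\Lambda_i,M_i)=(\Lambda(p_i),M(p_i))$ for small $i$, and $(2-p_i,1)$ for large $i$. With bars denoting averages over $i,j$, let

$$Q_{ij}=g(a)-\bar\Lambda ax+\bar Mx^2.$$

We claim that

$$Q_{ij}\gtrsim\rho^2+x^2(\bar p-x),\qquad Q_{ij}\gtrsim\rho^2+x^2\bar p\quad\text{if }i\text{ or }j\text{ is large}.\tag{8}$$

If both indices are large, (3) gives $Q_{ij}\ge\frac12\rho^2+|ax|(\bar p-|x|)+c|a|^3$. This implies (8), since either $|a|\ge|x|/2$ or $|\rho|\ge|x|/2$. Making one index small changes the expression by $O(\sqrt\varepsilon(x^2+\rho^2))$. This is absorbed if the other diagonal entry exceeds $C_1\sqrt\varepsilon$, for a large constant $C_1$.

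In the remaining cases, $p_i,p_j\le C_1\sqrt\varepsilon$. Let $a_*=(g')^{-1}(\bar\Lambda x)$. Strong convexity gives

$$Q_{ij}\ge c(a-a_*)^2+x^2\Psi(p_i,p_j,x),\qquad\Psi=\bar M-g^*(\bar\Lambda x)/x^2,$$

where $g^*(y)=y^2/4+\kappa y^3/8+O(y^4)$ is the Legendre transform.

If $i$ is large and $j$ is small, then

$$\Psi=\kappa(\bar p-x)+\tfrac12(1-\kappa)p_i+O(\bar p^2)\gtrsim\bar p,$$

and $t(a_*)=x+O(|x|\bar p)$. This proves (8) in that case.

If both are small, then $\Psi$ is smooth, symmetric in $p_i,p_j$, and zero when $p_i=p_j=x$. Hence $\Psi(p_i,p_j,\bar p)=O((p_i-p_j)^2)$. Since $\partial_x\Psi=-\kappa+o(1)$ and $(p_i-p_j)^2\le8\bar p(\bar p-x)$, we get $\Psi\gtrsim\bar p-x$. Likewise, $a_*/(1+a_*)=x$ when $x=0$ or $p_i=p_j=x$. It follows that

$$|t(a_*)-x|\lesssim|x|(|p_i-p_j|+\bar p-x),$$

which completes (8).

**Step 2: summation.** Let $l$ be the secant of $\varphi$ through $p_\pm$, and put $\phi=\varphi-l$. For large $i$, (8) and (2) give

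$$\sum_jQ_{ij}\gtrsim p_i\sum_j(a^2+x^2)\ge2p_i^2(1-\delta_i),$$

while $p_i-l(p_i)\ge-C\varepsilon p_i$. Summing the definition of $Q_{ij}$ and using $(HP)_{ii}\le0$, we obtain

$$E(H)\ge\sum_il(p_i)+\sum_i\epsilon_i+c\Big(\sum_i\Delta_i+\sum_{i\ne j}\rho_{ij}^2\Big)-O(Y/N).\tag{9}$$

Here $\epsilon_i=\phi(p_i)$ for small $i$, and $\epsilon_i=cp_i^2$ for large $i$. In both cases, for $0\le y\lesssim\varepsilon$,

$$\epsilon_i\ge\phi(y)+\phi'(y)(p_i-y)+c'(p_i-y)^2.$$

Sum this over each block $J$ from Lemma 5 in two ways.

- Take $y=p_+$ if $|J|\le s$, and $y=p_-$ otherwise. Then $\phi'(y)(1-|J|y)\ge0$ and $|\phi'(y)|\lesssim\varepsilon^2$. Thus $\sum\epsilon_i\ge c\sum d_i^2-C\varepsilon X$.
- Take $y=1/|J|$. Then $|\phi'(y)|\lesssim\varepsilon$, so $\sum\epsilon_i\ge\sum\phi(1/n_i)-CX$.

Combining these with weights $1-\eta$ and $\eta$ gives

$$\sum_i\epsilon_i\ge c\sum_id_i^2+\eta\sum_i\phi(1/n_i)-o(X).\tag{10}$$

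Let $l_\chi$ be the secant of $\chi$ through $p_\pm$. No $1/n_i$ lies strictly between $p_-$ and $p_+$. Hence $|(\chi-l_\chi)(1/n_i)|\lesssim\phi(1/n_i)/N$.

The slope of $l_\chi$ is $O(\eta\varepsilon)$, by Lemma 4(b) and the mean value theorem between $1/s$ and $1/\lfloor s/2\rfloor$. Lemma 5 therefore gives $\sum l_\chi(1/n_i)=\sum l_\chi(p_i)+O(\eta X)$.

Since $\sum p_i=k$, a balanced union has loss $\mathcal L_{\rm bal}=\mathrm{const}+\sum(l+l_\chi)(p_i)$. Lemma 4, (9) and (10) now imply

$$\mathcal L(G)-\mathcal L_{\rm bal}\ge c\Big(X+Y+\sum\rho_{ij}^2\Big)-C\eta\,\mathrm{Err}.\tag{11}$$

**Step 3: absorbing the error.** The map $t$ is bi-Lipschitz on $[-1,1]$, so $|D_i|^2\lesssim|\Theta_i|^2+\sum_j\rho_{ij}^2$. Also $|\Theta_i|^2\lesssim\varepsilon+d_i$, which gives $|\Theta_i|^4\lesssim\varepsilon|\Theta_i|^2+d_i^2$. The first sum in $\mathrm{Err}$ is thus $\lesssim X+\sum\rho_{ij}^2$.

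The second sum is $\asymp\varepsilon\|WP^\pi\|_F^2$. Expand

$$0\ge\operatorname{tr}(PHP)=\operatorname{tr}(HP^\pi)+2\operatorname{tr}(\Theta HP^\pi)+\operatorname{tr}(\Theta H\Theta).$$

Using $G^\pi P^\pi=0$, $H\succeq-Z^\top Z$ and $\|\Theta\|\le1$, we get $\|WP^\pi\|_F^2\lesssim\|\Theta\|_F^2+\|D\|_F^2+Y$.

Altogether, $\mathrm{Err}\lesssim X+Y+\sum\rho_{ij}^2$. By (11) and minimality, this last quantity is zero. Thus $U=V$, $P=P^\pi$ and $G=G^\pi$, where $\pi$ has $k$ blocks of size $s$ or $s+1$. All balanced unions have the same loss, so they are exactly the minimizers. ∎

### B.4 Proof of Theorem 1(ii)

Assume $\beta>\beta_{B_*}$ and $\theta<1$. Let $(U,V)$ be a minimizer, and let $\mathcal L_*$ be the loss of a paired union. Put

$$\zeta=\theta+(1-\theta)\gamma_{B_*}.$$

The inequality $\lim N/d<\alpha_{B_*}$ is equivalent to $\zeta<\sqrt{\lambda_{B_*}}$. We use it only in Step 3.

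**Step 1: locating the pairs.** Lemmas 3 and 4 give $E(H)\le\lambda k+o(N)$. Fix $a_0\in[0.9,1)$ sufficiently close to $1$. Take a maximum matching, with $\ell$ edges, in the graph $\{ij:-H_{ij}\ge a_0\}$. Since $2\ell g(a_0)\le E(H)$, the unmatched set $R$ has size $r\gtrsim N$.

Let $\pi$ consist of the matched pairs and $R$, and set $P_+=P^\pi-e_Re_R^\top$. With sums over ordered off-diagonal entries, define

$$T_0=\sum_{ij\text{ not a matched pair}}D_{ij}^2,\qquad T_1=\sum_{ij\text{ a matched pair}}D_{ij},\qquad T=T_0+T_1,\qquad z=|We_R|^2.$$

The terms of $T_1$ are nonnegative, and $T_1=2\|WP_+\|_F^2+O(Y/N)$. Thus $\mathrm{Err}\lesssim T+(Y+z)/N$.

Form $H'$ by adding $1/(r-1)$ to the off-diagonal entries of $H$ in $R\times R$. By interlacing, $H'$ has at least $k-1$ nonpositive eigenvalues. Taylor expansion on $R\times R$ gives

$$E(H)-E(G^\pi)=E(H')-\lambda\ell-(2+o(1))z+O((T+Y)/N).\tag{12}$$

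Write $a'_{ij}=-H'_{ij}$ and

$$\Omega=\sum_{i\ne j}\omega(a'_{ij})-(k-1)+\sum_i\delta_i,\qquad\Xi=\sum_{i\ne j}(a'_{ij})^2(1-a'_{ij}).$$

Lemma 2 applied to $H'$ supplies $P$ with $\Omega\ge\frac12\sum\rho_{ij}^2$. Lemma 1(b) gives

$$E(H')\ge\lambda(k-1)+\lambda\Omega+c\,\Xi-O(Y/N).$$

Every term of $T$ is controlled by $\Xi$, except those from graph edges outside the matching. Since $\sum_{j\ne i}P_{ij}^2\le1/4$, the graph edges with $P_{ij}>0.4$ form a matching, so there are at most $\ell$ of them. Every other graph edge has $|\rho_{ij}|\ge4/9-0.4$. Hence only $O(\Omega)$ edges lie outside our maximum matching, and $T\lesssim\Omega+\Xi$.

Moreover, $|\sum\omega(a'_{ij})-\ell|\le T$, so $|\ell-k+1|\lesssim\Omega+T+Y/N$. By Lemma 4(b),

$$\mathcal L(G^\pi)-\mathcal L_*=(\lambda+O(\eta))(\ell-k+1).\tag{13}$$

Combining these estimates with Lemma 4(a) and minimality gives

$$T+Y+|\ell-k+1|\lesssim z.\tag{14}$$

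Since $z\le\|D\|_F+O(Y/N)\lesssim\sqrt T+Y/N$, all quantities in (14) are bounded. Consequently $\|W\|=O(1)$.

Let $e=\mathbf1/\sqrt N$, so that $We=o(1)$. If $\theta=0$, then $e_R-e=o(1)$, and hence $z=o(1)$.

**Step 2: shifting the pairs together.** Suppose $\theta>0$. Let $f$ be a unit vector in $\operatorname{span}(e,e_R)$ orthogonal to $e$. Its entries are $O(N^{-1/2})$.

Call $X\in\mathbb R^{d\times N}$ with unit columns *regular* for a matching of $k+O(1)$ pairs if the quantities $T$ and $Y$ of $(X,X)$ are bounded. Such an $X$ has bounded operator norm, and $(X,X)$ is admissible. By Lemma 4 and (13),

$$\mathcal L(X^\top X)=\mathcal L_*+E(X^\top X)-\lambda(k-1)-1+c_0|X\mathbf1|^2+o(1).\tag{15}$$

By symmetry, assume $|U\mathbf1|\le|V\mathbf1|$. Since $\|Z\|_F=o(1)$, the matrix $U$ is regular and $E(U^\top U)=E(H)+o(1)$. For matched entries, this uses $1+u_i^\top u_j=\frac12|u_i+u_j|^2$. Lemma 4 and $Y\ge|U\mathbf1|^2$ then show that $(U,U)$ minimizes $\mathcal L$ up to $o(1)$.

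**Lemma 6.** *Let $X$ be regular. Put $v=Xf$, $\Sigma=XX^\top-vv^\top$ and*

$$F(y)=2y^\top\Sigma y+|y|^4-2\zeta|y|^2.$$

*For bounded $y$, obtain $X_y$ by normalizing the columns of $X+(y-v)f^\top$. Then $X_y$ is regular, $X_y\mathbf1=X\mathbf1+o(1)$, and*

$$E(X_y^\top X_y)-E(X^\top X)=F(y)-F(v)+o(1).$$

*Proof.* The vector of normalizing factors is within $O(N^{-1/2})$ of $\mathbf1$ in Euclidean norm. Normalization therefore changes the matrix by $o(1)$ in Frobenius norm, and its column sum by $o(1)$. Write the energy of a matched pair as $2g(1-\frac12|x_i+x_j|^2)$. In this form, normalization changes the total energy by $o(1)$, so we may omit it.

The change in $K=X^\top X$ then has bounded Frobenius norm and entries $O(N^{-1/2})$. Its restriction to diagonal and matched positions has Frobenius norm $o(1)$. Let $K_0$ have diagonal $1$, entry $-1$ at matched positions, and $0$ elsewhere.

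Since $g'(a)=2a+O(a^2)$, the energy outside matched positions changes as $\|K-K_0\|_F^2$ does, up to $o(1)$. The changes in $|x_i+x_j|^2$ are uniformly $o(1)$ and have bounded absolute sum. The matched energy therefore changes as $-2\gamma\operatorname{tr}(KP_+)$ does, up to $o(1)$.

The total change is thus that of $\|K\|_F^2-2\operatorname{tr}(KA)$, where $A=K_0+\gamma P_+$. After the shift, the first term is $\|\Sigma+yy^\top\|_F^2$. For the second, use $Af\in\operatorname{span}(e,f)$, $Xe=o(1)$ and $f^\top Af=\zeta+o(1)$. ∎

Apply Lemma 6 with $X=U$ and $y=0$, and let $\sigma\ge0$ be the least eigenvalue of $\Sigma$. The Gram matrix of $X_0$ has $k$ zero eigenvalues, and the next is $\sigma+o(1)$. Also $X_0e_R=o(1)$. By (12), interlacing, and Lemmas 1 and 2,

$$E(X_0^\top X_0)\ge1+\lambda\left(k-1+(1-\sigma)_+^2\right)-o(1).$$

With $v=Uf$, it follows that

$$\begin{aligned}E(U^\top U)-\lambda(k-1)-1&\ge\lambda(1-\sigma)_+^2+|v|^4+2(\sigma-\zeta)|v|^2-o(1)\\&\ge2(\sqrt\lambda-\zeta)|v|^2-o(1).\end{aligned}\tag{16}$$

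The last line uses AM–GM and $\sqrt\lambda(1-\sigma)_++\sigma\ge\sqrt\lambda$.

**Step 3: exact optimality.** Now assume $\zeta<\sqrt{\lambda_{B_*}}$. If $\theta>0$, then (15) and (16) give $v=o(1)$. So $z=o(1)$ in all cases. By (14), eventually $\ell=k-1$, and $T+Y=o(1)$.

The projection $Q=I-P^\pi$ has rank $d$, and $QW^\top WQ\succeq(1-o(1))Q$. Since $W$ has only $d$ rows, this implies $WQW^\top\succeq(1-o(1))I_d$. Therefore

$$\|WP^\pi\|_F^2\le(1+o(1))\|QW^\top WP^\pi\|_F^2\le\tfrac12T_0+o(T+Y).\tag{17}$$

The second inequality uses $G^\pi P^\pi=0$, and the fact that an off-diagonal block of a symmetric matrix carries at most half its squared norm. In particular, $T+z\lesssim T_0+Y$.

Expanding (12) and using Lemma 4 gives

$$\mathcal L(G)-\mathcal L_*=T_0+c_0Y-2\operatorname{tr}\left[W^\top W(e_Re_R^\top+\gamma P_+)\right]+o(T+Y).$$

On unit vectors in $\operatorname{range}(P^\pi)\cap e^\perp$, the form $e_Re_R^\top+\gamma P_+$ is at most $\zeta+o(1)$. For fixed $\zeta'\in(\zeta,1)$, it is therefore dominated by $\zeta'P^\pi+Cee^\top$. Using (17) and $|We|^2\le Y/N$, we conclude that

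$$0\ge\mathcal L(G)-\mathcal L_*\ge(1-\zeta')T_0+c_0Y-o(T_0+Y).$$

Thus $T=Y=0$, and $(U,V)$ is a paired union. All paired unions have the same loss. Applying this argument to the fixed batch size and to $B=N$ proves the claim. ∎

### B.5 Proof of Theorem 2

**(i)** Suppose $(U,V)$ minimizes both losses along a sequence. Choose $a_0$ to work for both. Steps 1 and 2 of B.4 then apply to both losses with the same matching, $v$ and $\Sigma$.

For either loss, (15) and Lemma 6 give $F(v)\le F(xv)+o(1)$, uniformly for $x\in[0,2]$. The function $x\mapsto F(xv)$ is a polynomial with bounded coefficients, so its derivative at $1$ tends to zero:

$$v^\top\Sigma v+|v|^4-\zeta|v|^2=o(1).$$

The two values of $\zeta$ differ by $(1-\theta)(\gamma_B-\gamma_\infty)>0$. Subtracting the two equations gives $v=o(1)$. By (15) and (16), the minimum of each loss is at least its own $\mathcal L_*-o(1)$.

Since $\lim N/d>\alpha$, one of the losses has $\zeta^2>\lim\lambda$. Let $X$ consist of $k$ antipodal pairs and one simplex ETF on the remaining $N-2k$ points, all mutually orthogonal. It is regular and spans only $d-1$ dimensions. Choose $y$ orthogonal to its span with $|y|^2=\zeta$. Lemma 6 and (15) give

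$$\mathcal L(X_y^\top X_y)=\mathcal L_*+\lambda-\zeta^2+o(1),$$

which is a contradiction.

**(ii)** Let $(U,V)\in\mathcal M_N$. Since $\beta>\beta_\infty$, B.4 applies to the full-batch loss. Now let $\mathcal L$ and $\mathcal L_*$ refer to the fixed batch size $B$, for which $\lambda_B>1$.

For fixed $1\le j\le k-1$, take a simplex union with $k-1-j$ pairs and $j+1$ further blocks of nearly equal size. By Lemma 4(b), its loss is

$$\mathcal L_*-j(\lambda_B-1)+o(1).$$

Pass to a subsequence on which $k$ is bounded or tends to infinity. In the first case, B.4 shows that $(U,V)$ is a paired union, and $j=1$ gives a smaller loss. In the second, (14) and Lemma 4 give $\mathcal L(G)=\mathcal L_*+O(1)$, and a sufficiently large fixed $j$ gives a smaller loss. In both cases, $(U,V)\notin\mathcal M_B$. ∎
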